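# Gaussian Process Error Bounds for Adversarial Inputs beyond the RKHS Norm and the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online learners built on Gaussian Processes (GPs) trust a prediction when its posterior variance is small. For arbitrary inputs, the standard justification requires the unknown function to lie in the reproducing kernel Hilbert space (RKHS), and it widens the error bar by the square root of the maximal information gain $\gamma_t$. We show that neither is necessary for any Matérn kernel, in any dimension. The error bar of the unmodified GP remains valid for functions with strictly fewer derivatives than the RKHS demands, with no condition on the spacing of the inputs. Under adaptive sampling, the factor $\sqrt{\gamma_t}$ can be reduced by a power of $t$. Both results follow from a dimension estimate for the GP weights, modeled on Bourgain's theorem on harmonic measure. For smoothness $\nu>1$ in two or more dimensions, we also show that at most half a derivative can be saved and that the adaptive factor must grow polynomially. For the Gaussian kernel, $\sqrt{\gamma_t}$ is optimal up to a constant.

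**Index Terms**—Gaussian Processes, Online, Confidence Bounds, Misspecification, Changepoints

## I. INTRODUCTION

In control and sequential decision making, a regression model rarely chooses its own inputs. They may cluster, repeat, and react to earlier outputs. Guarantees for GP models in these settings rest on the principle that a small posterior variance certifies an accurate prediction. Grande *et al.* [1] state this principle as their Lemma 1 and use it to derive mistake bounds for data with changepoints, allowing Lipschitz functions and adversarial inputs. Their concentration argument controls the fluctuation of the posterior mean for fixed inputs. Two other errors need to be controlled: the bias, and the effect of inputs that depend on past noise.

The standard bound that covers both [2], [3], [4] states that, with probability $1-\delta$, for all $t$ and $z$,

$$|\hat\mu_t(z)-f(z)|\le\sigma_t(z)\Big(\|f\|_H+\frac R\omega\sqrt{2\gamma_t+2\log(1/\delta)}\Big).\tag{1}$$

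Here $H$ is the RKHS, $R$ is the noise level and $\omega^2$ is the noise parameter of the GP. For a Matérn kernel of smoothness $\nu$ in dimension $d$, the first term requires $s=\nu+d/2$ derivatives. The second grows like $t^{d/(4s)}$, up to logarithms.

This paper improves both terms without changing the GP. The contributions are as follows.

1. For every Matérn kernel there is a $\theta>0$ such that, up to a constant factor, $\|f\|_H$ can be replaced by the Hölder norm of order $s-\theta$, and $\sqrt{\gamma_t}$ by $t^{d/(4(s+\theta))}$ (Theorem 1). This gives per-phase mistake bounds for functions outside the RKHS (Theorem 2).
2. For $d\ge2$ and $\nu>1$, the Hölder order cannot be lowered below $s-\frac12$, and the exponent of $t$ cannot be lowered below $(d-1)/(4s-2)$ (Theorem 3). In particular, Lemma 1 of [1] fails for these kernels if $f$ is only assumed to be Lipschitz.
3. For the Gaussian kernel, adaptive inputs attain $\sqrt{\gamma_t}$ up to a constant, in every dimension (Theorem 4).

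Hu and Simchi-Levi [7] leave open whether a Matérn or Gaussian kernel by itself exhibits the $\sqrt{\gamma_t}$ inflation at a point. The answer is no for the first and yes for the second. Our $\theta$ is small and is not computed, and we do not determine the exact Matérn exponents.

## II. PRELIMINARIES

### A. Problem Definition

At time $t$ the learner receives $x_t\in U=[0,1]^d$, predicts $f(x_t)$, and observes $y_t=f(x_t)+\xi_t$. There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and
$$\mathbb E[e^{a\xi_t}\mid\mathcal F_{t-1}]\le e^{a^2R^2/2}\quad\text{for all real }a.$$
Such inputs are called *adaptive*. They are called *fixed* if they are deterministic, in which case they may still depend on $f$.

As in [1], a *mistake* is a prediction whose error exceeds $\epsilon_E$. In the nonstationary problem, $f$ is replaced at unknown changepoints, and the periods between them are *phases*.

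### B. Related Work

Error bounds for Sobolev kernels and functions outside the RKHS were proved by Narcowich, Ward and Wendland [8] and developed in [9], [10]. They need quasi-uniform inputs or deteriorate with the mesh ratio. Vazquez and Bect [11] ask which functions are predicted correctly whenever the variance tends to zero. Yarotsky [12] handles arbitrary inputs for the Gaussian kernel in one dimension. Work on misspecified kernel bandits [13], [14] adds a term proportional to the uniform distance from an RKHS ball. To our knowledge, for Matérn kernels with $d\ge2$, no bias bound of the form $C\sigma_t(z)$ was known for all designs on a Hölder class not contained in $H$.

Vakili, Scarlett and Javidi [5] asked whether $\sqrt{\gamma_t}$ can be removed from (1). Lattimore [6] and Hu and Simchi-Levi [7] give lower bounds in the worst case over kernels. Whitehouse *et al.* [15] obtain better regret from a bound of the form (1) by tuning $\omega$. Our constants do not depend on $\omega$, so our bound also applies after such tuning.

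Several ideas below come from elsewhere. The alternative between a hole and rapid decay is the scheme of Bourgain [16], and Lemma 2 is a mean-porosity estimate in the sense of Koskela and Rohde [17]. Energy estimates with cutoff functions are used to localize kernel interpolants on quasi-uniform sets in [18]. Biasing a slope by reacting to past noise is the mechanism of [19], [6]. Algorithm 1 is the interval intersection rule of [20].

### C. Gaussian Processes

Let $k$ be a kernel with RKHS $H$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix $\omega>0$. For inputs $X=(x_1,\dots,x_t)$ with kernel matrix $K$, and a test point $z\in U$, put

$$\lambda=(K+\omega^2I)^{-1}k(X,z),\qquad G=k(\cdot,z)-\sum_i\lambda_ik(\cdot,x_i).$$

The posterior mean is $\hat\mu_t(z)=\sum_i\lambda_iy_i$. The function $G$ is the posterior covariance with $z$, and $\sigma_t^2(z)=G(z)$. Define the residual functional $m(u)=u(z)-\sum_i\lambda_iu(x_i)$. The definitions give

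$$m(u)=\langle G,u\rangle\ \ (u\in H),\qquad G(x_i)=\omega^2\lambda_i,\qquad\|G\|^2+\omega^2|\lambda|^2=\sigma_t^2(z).\tag{2}$$

The maximal information gain is $\gamma_t=\max_X\frac12\log\det(I+K/\omega^2)$.

The Gaussian kernel is $e^{-|x-x'|^2/2}$. The Matérn kernel of smoothness $\nu>0$ is normalized so that $H=H^s(\mathbb R^d)$ with $s=\nu+d/2$, where
$$\|u\|_{H^a}^2=\int(1+|\zeta|^2)^a|\hat u(\zeta)|^2\,d\zeta .$$
Other amplitudes and lengthscales change only constants. For this kernel, $\gamma_t$ has order $t^{d/(2s)}$ up to logarithms [21].

### D. Function Spaces

We write $C^\alpha$ for the Hölder space on $\mathbb R^d$, and $P_j$, $j\ge0$, for smooth Littlewood–Paley projections. Two standard facts are used.

First, suppose $0<h\le1$ and $\|D^lv\|_\infty\le h^{-l}$ for $0\le l\le\lceil s\rceil$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives

$$\|v\|_{H^a}\le Ch^{-a}|\operatorname{supp}v|^{1/2},\qquad0\le a\le s.\tag{3}$$

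Second, let $p\ge1$ and $s'>d/p$. The Besov ball $\{u:\|P_ju\|_{L^p}\le2^{-js'}\text{ for all }j\}$ has an $\varepsilon$-net in $C(U)$ of log-cardinality at most $C\varepsilon^{-d/s'}$ [22, Ch. 3].

## III. THE INTERVAL INTERSECTION ALGORITHM

In the stationary problem the predictor is the ordinary posterior mean. With changepoints, Algorithm 1 extends the training window backward for as long as all the error bars agree.

---
**Algorithm 1** Prediction at time $t$

1. **Input:** multiplier $\beta$, past data, and $x_t$. Set $J=\mathbb R$.
2. **For** $a=t,t-1,\dots,1$:
   - Train a GP on rounds $a,\dots,t-1$, and let $I_a$ be the interval $\hat\mu(x_t)\pm\beta\sigma(x_t)$.
   - If $J\cap I_a$ is empty, leave the loop. Otherwise replace $J$ by $J\cap I_a$.
3. Predict the midpoint of $J$.
---

## IV. THEORETICAL ANALYSIS

Throughout this section $k$ is a Matérn kernel. In Section IV-B, all constants depend only on $\nu$ and $d$.

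### A. Motivation

Both terms of (1) come from treating $G$ as an arbitrary function that obeys the last identity in (2). The middle identity contains more information: each weight has the sign of $G$ at its input. This has two consequences.

- **(S1)** If $\phi\ge0$ is smooth with compact support and $\phi(z)=0$, then $\langle G,\phi G\rangle\le0$.
- **(S2)** On a ball containing neither $z$ nor a zero of $G$, the functional $m$ is a measure of one sign.

By (S2), the weights can oscillate only near the zeros of $G$. We deduce from (S1) that $G$ decays quickly inside any ball in which its zeros are dense. Substantial oscillating weights are therefore confined to places where the zero set has holes at many scales. Such places have small volume.

### B. Stationary Analysis

Fix the inputs and $z$. In this subsection and Appendix A, divide $G$ and $m$ by $\sigma_t(z)$, so that $\|G\|\le1$. Let $Z$ be the zero set of $G$, and let $r_j=4^{-j}$.

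Fix a smooth $\psi$ with $0\le\psi\le1$, equal to 1 on $B(0,1)$ and supported in $B(0,2)$. For $x\in\mathbb R^d$ define

$$a_j(x)=\|\psi\,G(x+r_j\,\cdot)\|,\qquad A_0=\max(a_0,\|G\|_\infty),\qquad A_{j+1}=\max(a_{j+1},8^{-s}A_j).$$

Note that $A_0\le C$.

**Definition 1** A point $x$ has an **$\eta$-hole at level $j$** if some $y$ with $|y-x|\le r_j/2$ satisfies $\operatorname{dist}(y,Z)\ge\eta r_j$.

**Lemma 1** There are constants $C_0\ge1$ and $\eta\in(0,\frac12)$ such that, for all $x$ and $j$:

1. $A_{j+1}(x)\le C_0A_j(x)$.
2. If $v\in H$ is supported in $B(x,r_j/2)$, then $|m(v)|\le C_0r_j^{d-2s}A_j(x)\,\|v(x+r_j\,\cdot)\|$.
3. If $|x-z|\ge r_j$ and $x$ has no $\eta$-hole at level $j$, then $A_{j+1}(x)=8^{-s}A_j(x)$.

*Proof sketch:* Property (S1) bounds the local Sobolev norm of $G$ in terms of its local size, which is small when the zeros are dense. The full proof is in Appendix A. ∎

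Fix this $\eta$, and consider the nested grids of cubes of side $r_j$, $j\ge0$. Call a cube $Q$ of side $r_j$ *porous* if some point $y_Q$ satisfies
$$\operatorname{dist}(y_Q,Q)\le r_j,\qquad \eta r_j\le\operatorname{dist}(y_Q,Z)\le2r_j.$$

**Lemma 2** There is an integer $C_1$ such that, for every integer $l\ge0$, the points of a unit grid cube that lie in more than $lC_1$ porous cubes have volume at most $2^{-l}$.

*Proof:* To a porous cube $Q$ of side $r_j$ attach the ball $B(y_Q,\eta r_j/2)$. Every point of this ball has distance between $\eta r_j/2$ and $3r_j$ from $Z$. A point of the ball thus determines $j$, and then $Q$, up to boundedly many choices. So the balls have bounded overlap.

If $Q$ lies in a grid cube $Q_0$, its ball lies in the fivefold dilate of $Q_0$. Hence
$$\sum_{Q\subseteq Q_0,\ Q\text{ porous}}|Q|\le \tfrac12C_1|Q_0|$$
for a suitable integer $C_1$. By Markov's inequality, the points lying in more than $C_1$ porous subcubes of $Q_0$ fill at most half of $Q_0$. They form a disjoint union of cubes, each the $(C_1+1)$-th porous cube in its chain. Repeating the argument inside each of these cubes proves the claim. ∎

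For a bounded function that varies at scale $h$, Cauchy–Schwarz gives $|m(g)|\le Ch^{-s}$. The next lemma improves this exponent for all designs.

**Lemma 3** There is a $\theta_1\in(0,s)$ with the following property. If $0<h\le1$ and $\|D^lg\|_\infty\le h^{-l}$ for $0\le l\le\lceil s\rceil$, then

$$|m(g)|\le Ch^{-s+\theta_1}.$$

*Proof:* Choose $n\ge0$ so that $r=r_n$ lies in $[\sqrt h,4\sqrt h)$. Take the coarsest grid whose cubes have diameter at most $r/4$, and keep the $O(r^{-d})$ cubes $Q$ that meet $U$. Let $x_Q$ be their centers. Choose smooth $\chi_Q\ge0$, supported in $B(x_Q,r/2)$, such that $\sum_Q\chi_Q=1$ on $U$ and $\|D^l\chi_Q\|_\infty\le Cr^{-l}$ for $l\le\lceil s\rceil$. Then $m(g)=\sum_Qm(\chi_Qg)$.

Fix $b\in(0,\frac12)$ such that $(8^sC_0)^{2b}\le4^{s/4}$. Divide the cubes into three types.

*Type 1: $B(x_Q,r)$ contains neither $z$ nor a zero of $G$.* By (S2), $m$ has a single sign $\varepsilon_Q$ on this ball. Using $|g|\le1$, $\|G\|\le1$ and (3),

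$$\sum_{\text{type 1}}|m(\chi_Qg)|\le m\Big(\sum_{\text{type 1}}\varepsilon_Q\chi_Q\Big)\le Cr^{-s}\le Ch^{-s/2}.$$

*Type 2: $Q$ is not of type 1, $|x_Q-z|>r^b$, and $x_Q$ has a hole at no more than $bn$ of the levels $j<n$.* The condition $|x_Q-z|\ge r_j$ fails at no more than $bn+1$ levels. So part 3 of Lemma 1 applies at all but $2bn+1$ levels, and part 1 applies at the rest. Therefore

$$A_n(x_Q)\le C\,8^{-sn}(8^sC_0)^{2bn}\le Cr^{5s/4}.$$

By (3), $\|(\chi_Qg)(x_Q+r\,\cdot)\|\le C(r/h)^s$. Part 2 of Lemma 1 now gives

$$\sum_{\text{type 2}}|m(\chi_Qg)|\le Cr^{-d}\,r^{d-2s}\,r^{5s/4}\,(r/h)^s=Ch^{-s}r^{s/4}.$$

*Type 3: all other cubes.* Those with $|x_Q-z|\le r^b$ have total volume at most $Cr^{bd}$. For each of the others, $\operatorname{dist}(x_Q,Z)\le r$, and $x_Q$ has holes at more than $bn$ levels $j<n$. A hole at level $j$ makes the ancestor of $Q$ of side $r_j$ porous. By Lemma 2, these cubes have total volume at most $C2^{-bn/C_1}$.

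The cubes of type 3 therefore have total volume at most $Cr^{\theta_0}$ for some $\theta_0>0$. By (3),

$$\Big|m\Big(g\sum_{\text{type 3}}\chi_Q\Big)\Big|\le Ch^{-s}r^{\theta_0/2}.$$

Adding the three bounds proves the lemma with $\theta_1=\min(s/8,\theta_0/4)$. ∎

For $\theta>0$, define
$$\|f\|_*=\inf\big\{\|f_1\|_H+\|f_2\|_{C^{s-\theta}}:\ f=f_1+f_2\text{ on }U\big\}.$$
This norm never exceeds $\|f\|_H$, and it is finite on a strictly larger class.

**Theorem 1** For every $\nu>0$ and $d\ge1$ there are $\theta>0$ and $C$, independent of $\omega$ and of the inputs, such that the following hold.

(a) For all inputs and all $z\in U$, the bias satisfies

$$\Big|f(z)-\sum_i\lambda_if(x_i)\Big|\le C\sigma_t(z)\|f\|_*.$$

(b) For adaptive inputs, with probability at least $1-\delta$, simultaneously for all $t\ge1$ and $z\in U$,

$$\Big|\sum_i\lambda_i\xi_i\Big|\le C\sigma_t(z)\,\frac R\omega\left[\Big(\frac t{\omega^2}\Big)^{\frac d{4(s+\theta)}}+\sqrt{\log\frac{2t}\delta}\right].$$

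The error $|\hat\mu_t(z)-f(z)|$ is at most the sum of these two bounds.

*Proof:* Put $\tau=\min(1,\nu/d)$ and $\theta=\tau\theta_1/2$.

(a) The bias is $\sigma_t(z)m(f)$, and $|m(f_1)|\le\|f_1\|$. The pieces of $f_2$ satisfy
$$\|D^lP_jf_2\|_\infty\le C2^{j(l-s+\theta)}\|f_2\|_{C^{s-\theta}}.$$
Lemma 3 with $h=2^{-j}$ gives $|m(P_jf_2)|\le C2^{-j(\theta_1-\theta)}\|f_2\|_{C^{s-\theta}}$. Since $\sum_jP_jf_2$ converges uniformly to $f_2$, summing over $j$ proves (a).

(b) We first place $G$ in a smaller function class. Let $v$ have compact support and $|v|\le1$. The function $g=(1-\Delta)^{-s}P_jv$ satisfies $\|D^lg\|_\infty\le C2^{j(l-2s)}$ and $\int v\,P_jG=\langle G,g\rangle=m(g)$. Lemma 3 therefore gives

$$\|P_jG\|_{L^1}\le C2^{-j(s+\theta_1)}.$$

Also $\|P_jG\|_{L^2}\le C2^{-js}$. With $1/p=(1+\tau)/2$, Hölder's inequality gives $\|P_jG\|_{L^p}\le C2^{-j(s+\theta)}$. Moreover $d/p\le d/2+\nu/2<s$.

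By Section II-D, all the normalized functions $G$, over all designs and test points, lie in one deterministic class. This class has $\varepsilon$-nets in $C(U)$ of log-cardinality at most $C\varepsilon^{-q}$, where
$$q=\frac d{s+\theta}<2.$$

Fix $t$ and write $S(u)=\sum_{i\le t}u(x_i)\xi_i$. By (2),
$$\sum_i\lambda_i\xi_i=\frac{\sigma_t(z)}{\omega^2}S(G),\qquad\sum_iG(x_i)^2\le\omega^2.$$
For a deterministic $u$ and numbers $V,x>0$, the exponential supermartingale gives

$$\Pr\Big\{|S(u)|>R\sqrt{2Vx}\ \text{ and }\ \sum_iu(x_i)^2\le V\Big\}\le2e^{-x}.\tag{4}$$

Take nets at the scales $\varepsilon_l=2^{-l}\omega/\sqrt t$, $l\ge0$, and let $u_l$ be a nearest net point to $G$. Then $\sum_iu_0(x_i)^2\le4\omega^2$ and $\sum_i(u_l-u_{l-1})(x_i)^2\le9\omega^24^{-l}$.

Apply (4), with these values of $V$, to every point of the first net and to every difference of points from consecutive nets. At level $l$ use
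$$x=x^{(l)}=C\varepsilon_l^{-q}+\log(2^{l+3}t^2/\delta).$$
The failure probabilities sum to less than $\delta$ over all $l$ and $t$. Outside the failure event,

$$|S(G)|\le CR\omega\sum_{l\ge0}2^{-l}\sqrt{x^{(l)}}\le CR\omega\Big[(t/\omega^2)^{q/4}+\sqrt{\log(2t/\delta)}\Big],$$

where the series converges because $q<2$. ∎

Letting $\omega\to0$ in (a) gives the same bound for kernel interpolation, with no dependence on the mesh ratio. The bound (1) also has a version that uses the realized information gain. That version may be better on particular designs, and one may always use the smaller of the two bounds.

### C. Nonstationary Analysis

Let the horizon be $T$, and suppose $\|f\|_*\le B$ in every phase. For adaptive inputs, let $\beta$ be $CB$ plus the multiplier of $\sigma_t(z)$ in Theorem 1(b), evaluated at $t=T$ with $\delta/T$ in place of $\delta$. For fixed inputs, let
$$\beta=CB+(R/\omega)\sqrt{2\log(2T^2/\delta)}.$$

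**Theorem 2** With probability at least $1-\delta$, every error of Algorithm 1 is at most $2\beta$ times the posterior standard deviation of the GP trained on the current phase alone. The number $n$ of mistakes in each phase satisfies

$$n\log\Big(1+\frac{\epsilon_E^2}{4\beta^2\omega^2}\Big)\le2\gamma_n.$$

*Proof:* For adaptive inputs, apply Theorem 1(b) from each of the $T$ starting times. For fixed inputs the weights are deterministic and $\omega|\lambda|\le\sigma$, so a sub-Gaussian bound applies to each of the at most $T^2$ windows. Together with Theorem 1(a), this shows that $f(x_t)\in I_a$ whenever $a$ lies in the current phase.

The loop therefore reaches the start $a^*$ of the phase, and its final set $J$ lies in $I_{a^*}$. This proves the first claim.

At a mistake, the variance of the phase's GP exceeds $\epsilon_E^2/(4\beta^2)$. It only increases if we condition on just the earlier mistakes of that phase. The chain rule for $\log\det(I+K/\omega^2)$ on these $n$ inputs proves the second claim. ∎

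For fixed $\omega$, this is $n=\tilde O((\beta/\epsilon_E)^{2+d/\nu})$, which is polylogarithmic in $T$ for fixed inputs. No separation between the functions and no minimum phase length are assumed.

## V. WORST-CASE INPUTS

This section shows how far such improvements can go. The parameter $\omega>0$ is fixed, and constants may depend on it.

### A. Matérn Kernels

**Theorem 3** Let $d\ge2$, $\nu>1$ and $z\in U$.

(a) Let $0<\alpha<s-\frac12$ and $0<\alpha'<s$. There is an $f\in C^\alpha\cap H^{\alpha'}$ such that, with noise-free outputs, $|\hat\mu_t(z)-f(z)|$ is unbounded over finite fixed input sequences. For this $f$ the posterior mean has no mistake bound. Its error at a training input can be arbitrarily large while the variance there is arbitrarily small.

(b) Let $f=0$, and let the noise be independent $\mathcal N(0,\omega^2)$. For each large $T$ there is an adaptive design with two batches and a deterministic size $t\le T$ such that, with probability tending to 1,

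$$\hat\mu_t(z)\ge c\,T^{\frac{d-1}{4s-2}}.$$

*Proof sketch:* The inputs lie on a hyperplane with very small wrinkles. The GP interprets any signal correlated with the wrinkles as a steep slope across the hyperplane, and extrapolates that slope to $z$. The full proof is in Appendix B. ∎

Since $\sigma_t(z)$ is bounded, the optimal exponent of the adaptive multiplier lies in

$$\Big[\frac{d-1}{4\nu+2(d-1)},\ \frac d{4\nu+2d}\Big).$$

The right endpoint is the exponent of $\sqrt{\gamma_t}$. The left endpoint is the same exponent in one dimension fewer. Part (a) also shows that the Hölder norm in Theorem 1 cannot be replaced by any $L^2$-Sobolev norm weaker than that of $H$.

### B. The Gaussian Kernel

**Theorem 4** Let $k$ be the Gaussian kernel, $d\ge1$, and $z$ an interior point of $U$. Let $f=0$, and let the noise be independent $\mathcal N(0,\omega^2)$. For each large $T$ there is an adaptive design of deterministic size $t\le T$ such that, with probability tending to 1,

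$$\frac{|\hat\mu_t(z)|}{\sigma_t(z)}\ge c\sqrt{\frac{(\log T)^{d+1}}{(\log\log T)^d}}\ge c'\sqrt{\gamma_T}.$$

*Proof sketch:* On a very small grid, the derivatives at all nodes measure nearly the same quantity as the value at $z$. Each node biases its derivative estimate in each of about $\log T$ rounds, and the biases add. The full proof is in Appendix C. ∎

## VI. CONCLUSIONS

For Matérn kernels, the posterior variance certifies accuracy under adversarial inputs beyond the RKHS, and at a polynomially smaller price for adaptivity than the information gain suggests. The reason is that oscillating GP weights concentrate on a set of dimension below $d$. Wrinkled hyperplanes show that at most one dimension can be saved when $d\ge2$ and $\nu>1$. For the Gaussian kernel the information gain gives the correct price. Whether hyperplanes are the worst case for Matérn kernels remains open.

## APPENDIX A: PROOF OF LEMMA 1

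Write $r=r_j$, $G_j=G(x+r\,\cdot)$ and $\phi=\psi(4\,\cdot)$. Put $w=\psi G_j$ and $g=\phi G_j=\phi w$. Since $\psi G_{j+1}=g(\cdot/4)$,

$$a_{j+1}\le C\|g\|\le Ca_j.\tag{5}$$

This proves part 1.

For $0\le l\le j$ we have $A_{j-l}\le8^{sl}A_j$. Sobolev embedding then gives $|G_j(y)|\le Ca_{j-l}\le C8^{sl}A_j$ for $|y|\le4^l$. For $|y|>4^j$ we have $|G_j(y)|\le A_0\le8^{sj}A_j$. Hence

$$|G_j(y)|\le CA_j(1+|y|)^{3s/2}\quad\text{for all }y.\tag{6}$$

Let $\langle u,v\rangle_r=\int(r^2+|\zeta|^2)^s\,\hat u\,\overline{\hat v}\,d\zeta$. A change of variables gives

$$\langle u,v\rangle=r^{d-2s}\langle u(x+r\,\cdot),v(x+r\,\cdot)\rangle_r.\tag{7}$$

We use two standard properties of $(1-\Delta)^s$, a pseudodifferential operator of order $2s$ [23, Ch. VI].

- Off the diagonal, its kernel is a function bounded by $C|y-y'|^{-d-2s}$. By scaling, the same bound holds for $(r^2-\Delta)^s$.
- Its commutator with multiplication by $\phi$ maps $H^s$ boundedly into $H^{1-s}$.

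Let $v\in H$ be supported in $B(0,\frac12)$. The first property and (6) give

$$|\langle(1-\psi)G_j,v\rangle_r|\le CA_j\|v\|_{L^1}\int_{|y|\ge1}|y|^{-d-s/2}\,dy\le CA_j\|v\|_{L^2}.$$

The symbols of $\langle\cdot,\cdot\rangle_r$ and $\langle\cdot,\cdot\rangle$ differ by at most $C(1+|\zeta|^2)^{s-1}$. Since $\|w\|\le A_j$ and $s>\frac12$, we obtain

$$|\langle G_j,v\rangle_r-\langle w,v\rangle|\le CA_j\|v\|_{H^{s-1/2}}.\tag{8}$$

Part 2 follows from (7) and (8).

Now suppose $|x-z|\ge r$. Property (S1) and (7) give $\langle G_j,\phi g\rangle_r\le0$. The commutator bound gives
$$\big|\langle w,\phi g\rangle-\|g\|^2\big|\le C\|w\|\,\|g\|_{H^{s-1}}.$$
Apply (8) with $v=\phi g$, interpolate between $L^2$ and $H^s$, and use $\|g\|\le CA_j$. The result is

$$\|g\|^2\le CA_j\|g\|_{H^{s-1/2}}\le CA_j^{2-1/(2s)}\|g\|_{L^2}^{1/(2s)}.$$

If $x$ has no $\eta$-hole at level $j$, every point of $B(0,\frac12)$ is within $\eta$ of a zero of $w$. The space $H$ embeds in $C^\alpha$ for $\alpha=\min(\nu,1)/2$, so $\|g\|_{L^2}\le C\eta^\alpha A_j$. By (5),
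$$a_{j+1}\le C\eta^{\alpha/(4s)}A_j.$$
For a sufficiently small constant $\eta$, this is at most $8^{-s}A_j$, which proves part 3. ∎

## APPENDIX B: PROOF OF THEOREM 3

*The design.* Let $\Sigma$ be one of the hyperplanes $x_d=\frac14$, $x_d=\frac34$ at distance at least $\frac14$ from $z$. Let $e$ be its unit normal pointing toward $z$. Take a grid $w_1,\dots,w_M$ of spacing $h\to0$ in $\Sigma\cap U$, with $M\asymp h^{1-d}$.

Each site will be sampled $N$ times, where $\rho=N/\omega^2\asymp h^{-2\nu}$. Given signs $\varepsilon_i$ and a small constant $c_0$, put

$$w_i'=w_i+\varepsilon_i\ell e,\qquad\ell=\frac{c_0}{\sqrt{\rho M}}=o(h),\qquad\Phi(x)=\sum_i\varepsilon_i\,\psi\big(8(x-w_i)/h\big).$$

For small $h$, $\Phi(w_i)=\Phi(w_i')=\varepsilon_i$ and $\Phi(z)=0$. By (3), $\|\Phi\|_{H^a}\le Ch^{1/2-a}$ for $0\le a\le s$. In particular $\|\Phi\|\le Ch^{-\nu}\sqrt M$.

The set $W$ of sites will be either $\{w_i'\}$ or $\{w_i,w_i'\}$. With $G$ unnormalized, (2) becomes

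$$\langle G,u\rangle+\rho\sum_{x\in W}G(x)u(x)=u(z),\qquad\|G\|^2+\rho\sum_{x\in W}G(x)^2\le k(z,z).\tag{9}$$

*The slope of $G$.* Since $\nu>1$, the unit ball of $H$ has uniformly bounded, uniformly Hölder gradients. Let $D\in H$ represent the functional $u\mapsto M^{-1}\sum_i\partial_eu(w_i)$, so that $\|D\|\le C$.

The kernel is radial, with negative radial derivative away from zero. Hence $D$ vanishes on $\Sigma$, $|D(w_i')|\le C\ell$, and $D(z)\ge c_1>0$. Taking $u=D$ in (9) and applying Cauchy–Schwarz gives

$$\frac1M\sum_i\partial_eG(w_i)\ge c_1-C\ell\sqrt{\rho M}=c_1-Cc_0.$$

Fix $c_0$ so that this is at least $c_1/2$. Then for small $h$, uniformly in the signs,

$$\sum_i\varepsilon_i\big(G(w_i')-G(w_i)\big)\ge c_2\sqrt{M/\rho},\qquad c_2=c_0c_1/3.\tag{10}$$

The constant $c_2$ does not depend on the limiting value of $\rho h^{2\nu}$.

*Part (a).* Take $W=\{w_i'\}$ and $\rho\sim\Lambda^{-2}h^{-2\nu}$, with $\Lambda$ a large constant. Fix an integer $J>\nu$, and choose the grid to be a union of runs of $2^J$ consecutive nodes along the first axis.

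On each run, use as signs the coefficients of the polynomial $\prod_{l=0}^{J-1}(1-y^{2^l})$. The resulting signed measure has Fourier transform bounded by $C\min(1,|h\zeta|^J)$. Its squared norm in $H^{-s}$ is therefore at most $Ch^{2\nu}$. Multiplying the runs by independent random signs makes these squared norms add in expectation. Some choice of signs thus satisfies

$$\Big|\sum_i\varepsilon_iu(w_i)\Big|\le Ch^\nu\sqrt M\,\|u\|\quad\text{for all }u\in H.$$

With (10), this gives $\sum_i\varepsilon_iG(w_i')\ge(c_2-C/\Lambda)\sqrt{M/\rho}$. For large $\Lambda$,

$$|m(\Phi)|=\rho\sum_i\varepsilon_iG(w_i')\ge c\sqrt{\rho M}\ge c'h^{1/2-s}.$$

On the other hand, $\|\Phi\|_{C^\alpha}+\|\Phi\|_{H^{\alpha'}}\le C(h^{-\alpha}+h^{1/2-\alpha'})=o(h^{1/2-s})$. By the uniform boundedness principle, $m(f)$ is unbounded over these designs for some single $f\in C^\alpha\cap H^{\alpha'}$.

Finally, append $l$ samples at $z$. The variance at $z$ becomes at most $\omega^2/l$. The error is multiplied by a factor of at least $\omega^2/(\omega^2+l\,k(z,z))$. Choosing $l$ first and the design second proves the remaining assertions.

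*Part (b).* Take $\rho\sim\Lambda^2h^{-2\nu}$. In the first batch, sample the points $w_i$, and write their output averages as $Z_i/\sqrt\rho$. Set $\varepsilon_i=-\operatorname{sign}Z_i$. In the second batch, sample the points $w_i'$, obtaining averages $Z_i'/\sqrt\rho$. The variables $Z_i,Z_i'$ are independent standard normals, and

$$\hat\mu_t(z)=\sqrt\rho\sum_i\big(G(w_i)Z_i+G(w_i')Z_i'\big).$$

Given the signs, $G$ is deterministic. The conditional variance of $\hat\mu_t(z)$ is at most $k(z,z)$ by (9). Its conditional mean is $-\sqrt{2\rho/\pi}\sum_i\varepsilon_iG(w_i)$.

Taking $u=\Phi$ in (9) gives

$$\Big|\sum_i\varepsilon_i\big(G(w_i)+G(w_i')\big)\Big|=\frac{|\langle G,\Phi\rangle|}\rho\le\frac C\Lambda\sqrt{M/\rho}.$$

Combined with (10), this shows that the conditional mean is at least $c\sqrt M$ for large $\Lambda$.

The number of samples is $t=2NM\asymp h^{1-2s}$. Choose $h$ so that $cT\le t\le T$. Then $\sqrt M\asymp T^{(d-1)/(4s-2)}$, and Chebyshev's inequality completes the proof. ∎

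## APPENDIX C: PROOF OF THEOREM 4

Translate $z$ to the origin. The functions $e^{-|x|^2/2}x^{\mathbf a}/\sqrt{\mathbf a!}$, over multi-indices $\mathbf a$, form an orthonormal basis of $H$ [24].

Truncating this basis at degree $n'=C\log T/\log\log T$ leaves a remainder kernel whose diagonal is at most $1/T$ on $U$. Hence $\gamma_T\le Cn'^d\log T$, which is the second inequality of the theorem.

*The design.* For a small constant $c_*$, let

$$n=\Big\lfloor\frac{c_*\log T}{\log\log T}\Big\rfloor,\quad h=n^{-2},\quad M=n^d,\quad L=\lfloor\tfrac13\log_2T\rfloor,\quad N_0=\lceil\sqrt T\rceil.$$

The nodes $w_i$ form the grid $h(\{0,\dots,n-1\}^{d-1}\times\{1,\dots,n\})$. Put

$$p(y)=\prod_{j=1}^n(y-jh),\qquad\kappa_i=\frac{\sqrt{n!}\,e^{|w_i|^2/2}}{p'(w_{i,d})\sqrt{ML}}.$$

Below, $E$ denotes a quantity $e^{Cn\log n}$, where $C$ may increase from line to line but does not depend on $c_*$. For large $T$, the numbers $M$, $L$ and $|\kappa_i|$ are at most $E$.

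Each node is treated separately. First sample $w_i$ a total of $N_0$ times. Before round $l=1,\dots,L$, the node has $N_l=2^{l-1}N_0$ samples. Let $\bar x$ be their mean input, let $\bar y$ be their mean output, and put $\varepsilon=-\operatorname{sign}\bar y$. Take $N_l$ new samples at

$$\bar x+\varepsilon\,\omega\kappa_i\sqrt{2/N_l}\;e_d.$$

If $\bar y'$ is their mean output, record the contrast
$$Y_{il}=\varepsilon\sqrt{N_l/2}\,(\bar y'-\bar y)/\omega.$$
The total number of samples is $t=M2^LN_0\le T$. All inputs of node $i$ lie within $ET^{-1/4}$ of $w_i$.

The outputs are pure noise, so each $Y_{il}$ is distributed as $(Z+|Z'|)/\sqrt2$ for independent standard normals $Z,Z'$. It has mean $1/\sqrt\pi$ and second moment 1. Different nodes are independent and $M\to\infty$. By Chebyshev's inequality, with probability tending to 1,

$$\sum_{i,l}Y_{il}=\big(\pi^{-1/2}+o(1)\big)ML,\qquad\sum_{i,l}|Y_{il}|\le2ML,\tag{11}$$

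and the final output mean of every node is at most $T^{-1/4}$ in absolute value. We work on this event.

*Reduction to ideal observations.* For the realized design, the final node means and the contrasts are sufficient for the GP posterior. Under the GP likelihood their noises are independent, with variance $\omega^2/(2^LN_0)$ for the means and 1 for the contrasts.

Each round adds $\omega^2\kappa_i^2$ to the sum of squared deviations of the node's inputs from their mean. Second derivatives are bounded on the unit ball of $H$. Taylor expansion about $\bar x$ therefore shows that the functional measured by $Y_{il}$ is within $ET^{-1/4}$, in norm, of $u\mapsto\kappa_i\partial_du(w_i)$. The functional measured by the node mean is within $ET^{-1/4}$ of $u\mapsto u(w_i)$.

In the *ideal model*, $u(w_i)=0$ is observed exactly, and $Y_{il}$ is an observation of $\kappa_i\partial_du(w_i)$ with unit noise.

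The Lagrange polynomials of the grid, multiplied by $e^{-|x|^2/2}$, have norm at most $E$. So the kernel matrix of the grid has least eigenvalue at least $1/E$. The other ideal observations have unit noise and functionals of norm at most $E$. Hence the covariance matrix of all $M(L+1)$ ideal observations also has least eigenvalue at least $1/E$.

For small $c_*$, perturbing the inverse of this matrix shows that the actual and ideal values of $\hat\mu(z)$ and $\sigma^2(z)$ differ by at most $ET^{-1/4}$.

*The ideal model.* Let $V\subset H$ consist of the functions vanishing on the grid. For $u\in V$, write $F=e^{|x|^2/2}u$. Let $v_0,v_1,\dots,v_M\in V$ represent the functionals

$$\langle v_0,u\rangle=\frac{\sqrt{n!}\,u(0)}{p(0)},\qquad\langle v_i,u\rangle=\sqrt{ML}\,\kappa_i\,\partial_du(w_i).$$

On each grid line parallel to $e_d$, $F$ vanishes at the roots of $p$. Each of these functionals is therefore $\sqrt{n!}$ times an $n$-th divided difference of $F$. By the Hermite–Genocchi formula, it is an average of $\partial_d^nF(x)/\sqrt{n!}$ over points with $|x|\le\sqrt d/n$.

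In the orthonormal basis, the functional $u\mapsto(\partial_d^nF(x)-\partial_d^nF(0))/\sqrt{n!}$ has squared norm

$$\sum_{\mathbf a\ne0}\frac{x^{2\mathbf a}}{\mathbf a!}\binom{n+a_d}{a_d}\le e^{(n+1)|x|^2}-1=o(1).$$

The functional $u\mapsto\partial_d^nF(0)/\sqrt{n!}$ has norm 1 on $H$. It equals 1 at $F=p(x_d)/\sqrt{n!}$, which gives an element of $V$. That element has norm $1+o(1)$, because the coefficient of $y^{n-j}$ in $p$ is at most $1/j!$ in absolute value. It follows that $v_0,\dots,v_M$ are all within $o(1)$ of a single unit vector $v$.

The ideal posterior has covariance operator on $V$ and mean

$$\mathcal C=\Big(I+\frac1M\sum_{i=1}^Mv_i\otimes v_i\Big)^{-1},\qquad\frac1{\sqrt{ML}}\,\mathcal C\sum_{i,l}Y_{il}v_i.$$

In operator norm, $\mathcal C=(I+v\otimes v)^{-1}+o(1)$. By (11), $\langle v_0,u\rangle$ has posterior variance $\frac12+o(1)$ and posterior mean $\big(\frac1{2\sqrt\pi}+o(1)\big)\sqrt{ML}$.

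Since $u(z)=\langle v_0,u\rangle\,p(0)/\sqrt{n!}$, the ideal model satisfies
$$|\hat\mu(z)|/\sigma(z)\ge c\sqrt{ML},\qquad\sigma(z)\ge1/E.$$

Choose $c_*$ so small that every $E$ above is at most $T^{1/100}$. Then all inputs lie in $U$, and the difference between the actual and ideal models is negligible. Finally, $ML\asymp(\log T)^{d+1}/(\log\log T)^d$. ∎
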